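\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\kdiag}{\kappa_{\mathrm{diag}}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{Degree--Height Bounds on Arc-Weight Heterogeneity\\ for Arbitrary Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational equation of a directed network splits into independent modes when the weighted Laplacian is diagonalizable. Arokiadoss and Arunkumar showed that, for an acyclic network of height $h$, this can be arranged with at most $h$ distinct positive arc weights. We extend their bound to all directed networks and, when the indegrees are at least two, lower its order of growth. In general we take $h+1$ to be the largest number of distinct vertices on a directed walk. If every non-source vertex has indegree at least $\delta$ and $\binom{k+\delta-1}{\delta}\ge h$, then $k$ values suffice, with one exception: for $k=3$, $\delta\ge2$ and networks with cycles, we prove only that four suffice. Apart from that case, the worst-case number of values is determined exactly. For fixed $\delta$ it is asymptotic to $(\delta!\,h)^{1/\delta}$. A second bound treats each indegree separately and is within four of the worst case. For acyclic networks with at most one directed path between any two non-source vertices, including all oriented trees, we obtain an exact formula.
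\end{abstract}

\paragraph{Highlights}
\begin{itemize}[nosep]
\item The height bound holds for every digraph, with height measured along walks.
\item Non-source indegrees at least $\delta$ reduce the bound from $h$ to $O_\delta(h^{1/\delta})$.
\item The worst case is found exactly, except in one range where it is three or four.
\item Cycles are handled by blocks with irreducible characteristic polynomials.
\item The outward-tree formula extends to all oriented trees and multitrees.
\end{itemize}

\section{Introduction}

The master stability function (MSF) of Pecora and Carroll reduces the linear stability of a synchronous state to a condition on Laplacian eigenvalues \cite{PC}. Nishikawa and Motter showed that the method survives the Jordan blocks that occur in directed networks \cite{NM}. The perturbation modes are independent, however, only when there are no such blocks. This gives a reason to adjust the arc weights until the Laplacian is diagonalizable.

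With unrestricted weights the adjustment is well understood. Poignard, Pereira, and Pade proved that a digraph with a rooted spanning tree has simple Laplacian spectrum for generic weights on its arcs \cite{PPP}. In a similar spirit, Choi, Huang, Li, and Sze proved that a diagonal scaling separates the eigenvalues of any invertible matrix \cite{CHLS}. Neither result aims to keep the number of different values small.

Closest to the present work is the paper of Arokiadoss and Arunkumar \cite{AA}. They introduced $\kdiag(G)$, the least number of distinct values in a positive weighting of $G$ with diagonalizable indegree Laplacian. They proved $\kdiag(G)\le h(G)$ for a directed acyclic graph (DAG) of height $h(G)$, with equality for outward trees. They also asked how this bound can be reduced systematically, and what can be said in the presence of directed cycles. We treat the two problems together by asking
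\begin{quote}
How large can $\kdiag(G)$ be for an arbitrary digraph with given height and indegrees?
\end{quote}

For a general digraph, let $h(G)+1$ be the largest number of distinct vertices on a directed walk. On DAGs this agrees with the height in \cite{AA}. Suppose that all non-source vertices have indegree at least $\delta$. Our main result, Theorem~\ref{thm:main}, is the implication
\[
\binom{k+\delta-1}{\delta}\ge h(G)\quad\Longrightarrow\quad\kdiag(G)\le k\qquad(k\ne3).
\]
It also holds for $k=3$ if $\delta=1$ or $G$ is a DAG. In particular, $\kdiag(G)\le h(G)$ for every digraph. The binomial threshold cannot be raised for any $k$ and $\delta$. For example, at height $1000$ the largest possible value of $\kdiag$ is $1000$, $45$, $18$ and $5$ for $\delta=1,2,3$ and $10$, respectively.

Theorem~\ref{thm:profile} gives a version that counts the vertices of each indegree separately, so that a few vertices of small indegree do little harm. It costs four additional values when cycles are present and none for DAGs. Theorem~\ref{thm:exact} shows that this DAG bound is exact when directed paths between non-source vertices are unique.

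The binomial coefficient counts the multisets of weights that can enter a vertex, a count familiar from vertex-distinguishing edge colourings \cite{ATT}. In a DAG the eigenvalues are the weighted indegrees, and little more is needed. The difficulty lies in the cycles. Passing to a spanning DAG, as in the existence proof of \cite{AA}, may leave many vertices with a single incoming arc, and the gain is then lost. We instead cut the digraph into blocks that retain cycles, and weight each block so that its characteristic polynomial is irreducible and records a prescribed label. Blocks with different labels then share no eigenvalue.

From \cite{AA} we borrow two ideas: eigenvalues may repeat at places not joined by a directed path, and omitted arcs may be restored with one common weight. Hessenberg matrices with distinct irreducible characteristic polynomials were used to produce many distinct eigenvalues, in a different problem, by Abrams, Landau, Pommersheim, and Srivastava \cite{ALPS}. One step below uses the unit-disc argument behind Perron's irreducibility criterion \cite{Perron}.

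\section{Weighted Laplacians and the heterogeneity parameter}

Digraphs $G=(V,E)$ are finite, have at least one arc, and have no loops or parallel arcs. Opposite arcs are allowed. The indegree of $v$ is $d^-(v)$, and a \emph{source} is a vertex of indegree zero. Given arc weights $w$, with $w_{uv}=0$ for non-arcs, the indegree Laplacian $L=L(w)$ has entries
\[
L_{vv}=d_v:=\sum_u w_{uv},\qquad L_{vu}=-w_{uv}\quad(u\ne v).
\]

\begin{definition}[\cite{AA}]
The number $\kdiag(G)$ is the minimum of $|\{w_e:e\in E\}|$ over all strictly positive weightings for which $L(w)$ is diagonalizable over $\C$.
\end{definition}

For $X\subseteq V$, let $L_X$ be the principal submatrix of $L$ on $X$, and put
\[
\chi_X(z)=\det(zI+L_X).
\]
This polynomial depends only on the weights of arcs with head in $X$, including those whose tail is outside $X$.

A strongly connected component (SCC) is a \emph{root} if no arc enters it from outside. For a root SCC $C$ the rows of $L_C$ sum to zero, so $z$ divides $\chi_C$. Set
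\[
\varphi_C=\begin{cases}\chi_C/z,&C\text{ a root SCC},\\ \chi_C,&C\text{ any other SCC}.\end{cases}
\]
For positive weights, the algebraic multiplicity of the eigenvalue zero of $L$ equals the number of root SCCs \cite{AC,CV}. Since $\chi_V=\prod_C\chi_C$, it follows that
\begin{equation}\label{eq:zero}
\varphi_C(0)\ne0\quad\text{for every SCC $C$ and every positive weighting.}
\end{equation}

\section{Chains and levels in arbitrary digraphs}

Two vertices are \emph{comparable} if one reaches the other by a directed path. We use the same word for SCCs and for nonempty subsets of SCCs. A \emph{chain} is a set of pairwise comparable vertices, or equivalently a set of vertices visited by one directed walk.

\begin{definition}[Height]
The height $h(G)$ is one less than the largest size of a chain. For $d\ge1$, let $h_d(G)$ be the largest number of vertices of indegree $d$ in a chain.
\end{definition}

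Thus $h(G)$ is the length of a longest directed path if $G$ is a DAG, and $h(G)=|V|-1$ if $G$ is strongly connected.

Fix a linear order inside each SCC. Write $u\prec v$ if $u$ precedes $v$ in the same SCC, or if $u$ reaches $v$ from a different SCC. This is a strict partial order whose chains are those defined above. The \emph{level} $\ell(v)$ is the largest $j$ for which there is a sequence $v_0\prec\dots\prec v_j=v$. Levels lie between $0$ and $h(G)$, and distinct comparable vertices have different levels. Each root SCC contains exactly one vertex of level zero, and the other SCCs contain none.

We shall also use Mirsky's ranking \cite{Mirsky}. If the elements of a finite partially ordered set are divided into types, the \emph{rank} of an element is the largest size of a chain that ends at it and consists of elements of its type. Distinct comparable elements of one type have different ranks.

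\section{A block criterion for diagonalizability}

The first lemma extends the reachability lemma of \cite{AA} from vertices to SCCs.

\begin{lemma}[Separated components]\label{lem:separated}
Suppose that $L_C$ has simple spectrum for every SCC $C$, and that $L_C$ and $L_{C'}$ have no common eigenvalue when $C\ne C'$ are comparable. Then $L$ is diagonalizable.
\end{lemma}

\begin{proof}
Fix an eigenvalue $\lambda$, and let $C_1,\dots,C_m$ be the SCCs in whose spectra it occurs. Its algebraic multiplicity is $m$. Let $X_i$ be the set of vertices reachable from $C_i$. It contains $C_i$ and meets no other $C_j$. The vectors supported on $X_i$ form an $L$-invariant subspace on which $L$ acts as $L_{X_i}$, so this subspace contains a $\lambda$-eigenvector. That vector is nonzero on $C_i$, because $\lambda$ is not an eigenvalue of $L_{X_i\setminus C_i}$. It vanishes on every other $C_j$. The $m$ eigenvectors so obtained are independent.
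\end{proof}

We first choose weights symbolically. Let $t_1=1$, let $t_2,\dots,t_q$ be indeterminates, and put $R=\Z[t_2,\dots,t_q]$. A \emph{symbolic weighting} gives each arc one of the symbols $0,t_1,\dots,t_q$. We allow $q=0$, in which case the only symbol is $0$. A multiset of nonzero symbols is a vector $\mu\in\N^q$, where $0\in\N$. Its size is $|\mu|=\sum\mu_i$, and it is determined by its sum
\[
\val{\mu}=\sum_i\mu_it_i\in R.
\]
Irreducibility and coprimality of polynomials in $z$ refer to the fraction field of $R$. By Gauss's lemma, the monic factors of a monic polynomial in $R[z]$ lie in $R[z]$.

Let $Z$ be either the set of vertices of level zero or the set of vertices of level at most one. A \emph{block sequence} is an ordered partition $B_1,B_2,\dots$ of $V\setminus Z$ in which every block lies inside an SCC. A symbolic weighting is \emph{adapted} to it if all arcs with head in $Z$ have symbol $0$, and every arc with nonzero symbol and head in $B_i$ has its tail in $Z\cup B_1\cup\dots\cup B_i$.

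\begin{proposition}[Block criterion]\label{prop:criterion}
Suppose that, for an adapted weighting, every $\chi_{B_i}$ is irreducible and different from $z$, and that distinct comparable blocks have different polynomials. Then some positive integer weighting with at most $q+1$ values has a diagonalizable Laplacian. If the symbol $0$ is not used, $q$ values suffice. If $G$ is strongly connected, the resulting spectrum is simple.
\end{proposition}

\begin{proof}
The symbolic Laplacian is block triangular in the order $Z,B_1,B_2,\dots$, and its rows indexed by $Z$ vanish. Hence, for every SCC $C$,
\[
\varphi_C=z^{\eta_C}\prod_{B_i\subseteq C}\chi_{B_i},
\]
where $\eta_C$ is the number of level-one vertices in $C\cap Z$. A chain has at most one vertex of level one. Therefore each $\varphi_C$, and each product $\varphi_C\varphi_{C'}$ with $C\ne C'$ comparable, is a product of distinct monic irreducible polynomials and has no repeated root.

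Now replace the symbol $0$ on the arcs of $G$ by a new indeterminate $\varepsilon$. The discriminants of the nonconstant polynomials just listed belong to $R[\varepsilon]$, and they are nonzero at $\varepsilon=0$. Choose positive integers for $\varepsilon,t_2,\dots,t_q$ at which none of them vanishes. By \eqref{eq:zero}, each $L_C$ then has simple spectrum. Distinct root SCCs are incomparable, so distinct comparable SCCs have disjoint spectra. Lemma~\ref{lem:separated} completes the proof.
\end{proof}

\section{An irreducible block construction}\label{sec:block}

Throughout this section, $K$ and $W$ are disjoint vertex sets. We assume that $|K|\ge2$, that $K$ induces a strongly connected digraph, and that every in-neighbour of a vertex of $K$ lies in $K\cup W$. We fix a vertex $x\in K$ with $\gamma\ge1$ in-neighbours in $W$.

\begin{lemma}[Saturated path]\label{lem:path}
There is a directed path $u_1\to\dots\to u_s=x$ in $K$, with $s\ge2$, whose vertex set $B$ induces a strongly connected digraph and contains every in-neighbour of $u_1$ that lies in $K$.
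\end{lemma}

\begin{proof}
Among the paths in $K$ that end at $x$ and whose vertex sets induce strongly connected digraphs, take a longest one. The one-vertex path is a candidate. Suppose that $y\to u_1$ for some $y\in K\setminus B$. Let $y_0\to y_1\to\dots\to y_j=y$ be a shortest path in $K$ from $B$ to $y$. Then $y_1\to\dots\to y_j\to u_1\to\dots\to u_s$ is a longer candidate, a contradiction. Finally, $u_1$ has an in-neighbour in $K$, so $s\ge2$.
\end{proof}

Fix such a path. Let $q=r+1$ with $r\ge2$, and write $b=t_2$ and $g=t_{r+1}$. Call a multiset $\mu\in\N^r$ \emph{admissible} if
\[
|\mu|\le d^-(u_1),\qquad \mu_2+\dots+\mu_r\ge1,\qquad \val{\mu}\ne b.
\]
If a polynomial $\chi=z^s+Az^{s-1}+\cdots$ satisfies $\partial\chi/\partial g=\alpha(z^{s-1}+\tau z^{s-2}+\cdots)$ with $\alpha\ne0$, define its \emph{signature} to be
\[
(\alpha,\;A-\tau-\alpha g,\;\tau).
\]
The signature depends on the polynomial alone. This will let us compare blocks of different shapes.

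\begin{proposition}[Irreducible blocks]\label{prop:block}
There is $\tau_0\in\Z+\Z b$ with the following property. For every admissible $\mu$, every $c\in\{t_1,\dots,t_r\}$ and every $\alpha\in\{1,\dots,\gamma\}$, the arcs with head in $B$ can be given symbols, nonzero only on arcs with tail in $B\cup W$, so that $\chi_B$ is irreducible and has signature $(\alpha,c,\tau_0+\val{\mu})$.
\end{proposition}

\begin{proof}
Identify $u_i$ with $i$, and write $w_i$ for the symbol on the path arc $i-1\to i$.

\medskip\noindent\textbf{Step 1: return arcs.}
Put $\beta_0=1$. While $\beta_j<s$, let $\beta_{j+1}$ be the largest vertex of $B$ that sends an arc into $\{1,\dots,\beta_j\}$, and choose such an arc
\[
\beta_{j+1}\to e_j .
\]
Strong connectivity gives $\beta_{j+1}>\beta_j$, so the process ends with $\beta_m=s$ for some $m\ge1$. Put $e_m=s$. We have $e_0=1$ and
\[
\beta_{j-1}<e_j\le\beta_j\qquad(1\le j\le m).
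\]
For $j<m$, the first inequality follows from the maximality of $\beta_j$. These choices do not involve $\mu$, $c$ or $\alpha$.

\medskip\noindent\textbf{Step 2: the symbols.}
Let $c_j=1$ for odd $j$ and $c_j=b$ for even $j$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\beta_{j-1}<i\le\beta_j$ and $i\ne e_j$, put $w_i=c_j$.
\item For $1\le j<m$, give the two arcs $e_j-1\to e_j$ and $\beta_{j+1}\to e_j$ the symbols $1$ and $b$, in an order to be chosen in Step 5.
\item Put $w_s=c$, and give the symbol $g$ to exactly $\alpha$ arcs from $W$ to $s$.
\item Distribute the multiset $\mu$ over $|\mu|$ arcs entering vertex $1$, one of which is $\beta_1\to1$. If $\val{\mu}=1+t$ for an indeterminate $t$, give $\beta_1\to1$ the symbol $1$. Otherwise give it an indeterminate that occurs in $\mu$.
\end{enumerate}
All other arcs with head in $B$ receive $0$. By Lemma~\ref{lem:path}, the arcs used in (d) have their tails in $B\cup W$. We have $d_1=\val{\mu}$ and $d_s=c+\alpha g$, while $d_{e_j}=1+b$ for $1\le j<m$ whichever orders are chosen in (b). Thus
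\[
\tau_0=d_2+\dots+d_{s-1}\in\Z+\Z b
\]
is already determined by Step 1.

\medskip\noindent\textbf{Step 3: a recurrence.}
The only arcs $i\to i'$ of $B$ with $i<i'$ and nonzero symbol are the path arcs, so $zI+L_B$ is upper Hessenberg. Its leading principal minors satisfy $p_0=1$ and
\begin{equation}\label{eq:hess}
p_i=(z+d_i)p_{i-1}-\sum_{l=1}^{i-1}w_{i,l}\,w_{l+1}\cdots w_i\,p_{l-1},
\end{equation}
where $w_{i,l}$ is the symbol on $i\to l$, or zero if that arc is absent. For $1\le j\le m$ put $S_j=p_{e_j-1}$ and $T_j=p_{\beta_j}$. Write $y=z+1$, $e=e_1$, $\beta=\beta_1$ and $\theta_i=w_{i,1}$. Then \eqref{eq:hess} gives
\[
S_1=(y+d_1-1)y^{e-2}-\sum_{i=2}^{e-1}\theta_iy^{e-1-i}.
\]
Define also
\[
S_0=\sum_{i=e}^{\beta}\theta_iy^{\beta-i}.
\]
For $i>\beta$, the sum in \eqref{eq:hess} vanishes unless $i=\beta_j$ for some $j$, and then only $l=e_{j-1}$ contributes. Consequently
\begin{align}
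T_j&=(z+d_{e_j})(z+c_j)^{\beta_j-e_j}S_j-w_{e_j}\pi_jS_{j-1}&&(1\le j\le m),\label{eq:T}\\
S_{j+1}&=(z+c_{j+1})^{e_{j+1}-1-\beta_j}\,T_j&&(1\le j<m).\label{eq:S}
\end{align}
Here $\pi_1=1$, and for $j\ge2$ the factor $\pi_j$ is a power of $b$ determined by the order chosen at $e_{j-1}$. The polynomial $S_j$ involves only the orders chosen at $e_1,\dots,e_{j-1}$.

We shall arrange that, for $1\le j\le m$,
\begin{equation}\label{eq:inv}
\gcd(S_{j-1},S_j)=1,\qquad S_{j-1}|_{z=-c_j}\ne0,\qquad S_j|_{z=-c_{j+1}}\ne0.
\end{equation}

\medskip\noindent\textbf{Step 4: proof of \eqref{eq:inv} for $j=1$.}
At $z=-1$ we have $S_0=\theta_\beta\ne0$, which is the middle condition.

Suppose first that $d_1=1+t$ for an indeterminate $t$, so that $\theta_\beta=1$. Either $S_0=1$, or $S_0=ty^l+1$ with $l\ge1$ and $S_1=(y+t)y^{e-2}$. In both cases $S_0$ and $S_1$ are coprime. Moreover, $S_1|_{z=-b}$ takes the value $1$ when all indeterminates are set to zero, so it is nonzero.

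Otherwise $\theta_\beta=t$ is an indeterminate, with multiplicity $\rho\ge1$ in $\mu$. Let $f$ be the largest $i$ with $2\le i<e$ and $\theta_i\ne0$, and let $f=1$ if there is none. Then $S_1=y^{e-1-f}F$, where
\[
F=(y+d_1-1)y^{f-1}-\sum_{i=2}^{f}\theta_iy^{f-i}.
\]
The constant term of $F$ in $y$ is $-\theta_f$ or $d_1-1$, and so is nonzero. The polynomial $F$ has degree one in $t$, and the coefficient of $t$ is
\[
F_t=\rho y^{f-1}-\sum_{2\le i\le f,\ \theta_i=t}y^{f-i}\in\Z[y].
\]
The sum has at most $\rho-1$ terms, since one copy of $t$ is on $\beta\to1$. Hence every root of $F_t$ satisfies $|y|<1$.

If $F$ were reducible, it would have a nonconstant monic factor free of $t$. This factor would divide $F_t$ and hence lie in $\Z[y]$. Its constant term would be an integer of modulus less than one, that is, zero. This is impossible because $y\nmid F$. Thus $F$ is irreducible. Since $d_1\ne b$, we have $F\ne z+b$, and therefore $S_1|_{z=-b}\ne0$.

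Suppose that $S_0$ and $S_1$ are not coprime. As $y\nmid S_0$, we have $S_0=FU$ with $U\in R[y]$. Both $S_0$ and $F$ have degree one in $t$, so $U$ is free of $t$, and
\[
\sum_{e\le i\le\beta,\ \theta_i=t}y^{\beta-i}=F_tU.
\]
The left side is monic in $y$, which forces $\rho=1$. The identity then reads $1=y^{f-1}U$, so $f=1$, $U=1$ and $S_0=y+d_1-1$. Comparing constant terms gives $d_1=1+t$, the case treated separately. This contradiction proves \eqref{eq:inv} for $j=1$.

\medskip\noindent\textbf{Step 5: the choices in (b).}
Assume \eqref{eq:inv} for some $j<m$, with the orders at $e_1,\dots,e_{j-1}$ fixed. Evaluate \eqref{eq:T} at $z=-c_j$. The first term does not depend on the order at $e_j$, and the second is a nonzero multiple of $w_{e_j}$. Hence at least one choice of $w_{e_j}\in\{1,b\}$ gives $T_j|_{z=-c_j}\ne0$. Make that choice. Since $c_{j+2}=c_j\ne c_{j+1}$, equation \eqref{eq:S} gives $S_{j+1}|_{z=-c_{j+2}}\ne0$.

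By \eqref{eq:T}, $\gcd(S_j,T_j)=\gcd(S_j,S_{j-1})=1$. By \eqref{eq:inv}, $S_j$ does not vanish at $z=-c_{j+1}$. Hence \eqref{eq:S} gives $\gcd(S_j,S_{j+1})=1$, and \eqref{eq:inv} holds for $j+1$.

\medskip\noindent\textbf{Step 6: conclusion.}
For $j=m$, equation \eqref{eq:T} becomes
\[
\chi_B=(z+c+\alpha g)S_m-c\,\pi_mS_{m-1}.
\]
None of $c$, $\pi_m$, $S_m$, $S_{m-1}$ involves $g$. If $\chi_B$ were reducible, it would have a nonconstant monic factor free of $g$. That factor would divide $S_m$, and then also $S_{m-1}$, contrary to \eqref{eq:inv}. So $\chi_B$ is irreducible.

Finally, $\partial\chi_B/\partial g=\alpha p_{s-1}$. The coefficient of $z^{s-2}$ in $p_{s-1}$ is $\tau=\val{\mu}+\tau_0$, and the coefficient of $z^{s-1}$ in $\chi_B$ is $\tau+c+\alpha g$. This gives the stated signature.
\end{proof}

The offset $\tau_0$ varies from block to block. We remove its effect by reading the first two coordinates of $\tau$ modulo suitable integers.

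\begin{lemma}[A common supply of labels]\label{lem:labels}
Let $r,\delta,s\ge2$, and put $N=\binom{r+1+\delta}{\delta}$ and $\gamma_s=\max\{1,\delta+1-s\}$. There are at least $\lfloor(N-1)/s\rfloor$ pairwise disjoint classes of signatures, depending only on $r,\delta,s$, with the following property. If $|B|=s$, $d^-(u_1)\ge\delta$ and $\gamma\ge\gamma_s$, then Proposition~\ref{prop:block} produces a signature in any prescribed class.
\end{lemma}

\begin{proof}
Write $\tau=\tau_1+\tau_2b+\nu_3t_3+\dots+\nu_rt_r$, and consider the vectors $\nu\in\N^{r-2}$ with $|\nu|\le\delta$. For $r=2$ there is only $\nu=0$. Put
\[
m_\nu=\begin{cases}\delta-|\nu|+2,&\nu\ne0,\\ \delta+1,&\nu=0,\end{cases}
\qquad a_\nu=\lfloor m_\nu/2\rfloor,\qquad a'_\nu=\lceil m_\nu/2\rceil .
\]
A class is specified by $\alpha\in\{1,\dots,\gamma_s\}$, by $c\in\{t_1,\dots,t_r\}$, by $\nu$, and by the residues $\tau_1\bmod a_\nu$ and $\tau_2\bmod a'_\nu$.

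To reach every class, whatever $\tau_0$ is, it suffices to find admissible multisets $\mu=(\mu_1,\mu_2,\nu)$ with all possible pairs of residues. For $\nu\ne0$, use $0\le\mu_1<a_\nu$ and $0\le\mu_2<a'_\nu$. For $\nu=0$, use $0\le\mu_1<a_0$ and $1\le\mu_2\le a'_0$, but replace the pair $(0,1)$ by $(a_0,1)$. Since $a'_0\ge2$, all these multisets have size at most $\delta$, and all are admissible.

The number of classes is $\gamma_srJ$, where $J=\sum_\nu a_\nu a'_\nu$. For $\nu\ne0$, and also for $\nu=0$ because $\delta\ge2$,
\[
a_\nu a'_\nu\ge\frac{m_\nu^2-1}{4}\ge\frac13\binom{\delta-|\nu|+2}{2}.
\]
Summing over $\nu$ gives $J\ge\frac13\binom{r+\delta}{\delta}$. Also $s\gamma_s\ge\delta$. Therefore
\[
s\gamma_srJ\ge\frac{r\delta}{3}\binom{r+\delta}{\delta}\ge\Bigl(1+\frac{\delta}{r+1}\Bigr)\binom{r+\delta}{\delta}=N,
\]
where the second inequality holds unless $r=\delta=2$. In that last case $J=2$ and $N=10$, so there are at least $4\ge\lfloor9/s\rfloor$ classes.
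\end{proof}

\section{Degree--height bounds for arbitrary digraphs}

Blocks will be removed one at a time. Let $W$ be the union of $Z$ and the blocks chosen so far. If $W\ne V$, let $K$ be a root SCC of the digraph induced on $V\setminus W$. All in-neighbours of its vertices lie in $K\cup W$. Some arc goes from $W$ to $K$, since otherwise $K$ would be a root SCC of $G$ that misses $Z$. Choose $x\in K$ with the largest number $\gamma$ of in-neighbours in $W$, so that $\gamma\ge1$. The next block will be either $\{x\}$ or the set $B$ of Lemma~\ref{lem:path}. No block contains a source, because sources have level zero.

\begin{theorem}[Degree--height bound]\label{thm:main}
Let $\delta,k\ge1$, and let $G$ be a digraph whose non-source vertices have indegree at least $\delta$. If $k=3$, assume in addition that $\delta=1$ or that $G$ is a DAG. Then
\begin{equation}
\boxed{\binom{k+\delta-1}{\delta}\ge h(G)\quad\Longrightarrow\quad\kdiag(G)\le k.}
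\end{equation}
The weights can be taken to be positive integers. If $G$ is strongly connected, they can be chosen so that the spectrum is simple.
\end{theorem}

\begin{proof}
Put $N=\binom{k+\delta-1}{\delta}$, $h=h(G)$ and $q=k-1$, and assume $N\ge h$. Let $Z$ be the set of vertices of level at most one. We verify the hypotheses of Proposition~\ref{prop:criterion}. If $k=1$, then $Z=V$ and there is nothing to check.

Let $k=2$, so that $h\le\delta+1$. Use one-vertex blocks in order of increasing level. Let $v$ have level $j\ge2$. An in-neighbour $u$ with $u\not\prec v$ comes after $v$ in the same SCC. There are at most $h-j\le\delta+1-j$ such vertices, so at least $j-1$ in-neighbours of $v$ have lower level. Give the symbol $1$ to the arcs from exactly $j-1$ of them, and $0$ to the other arcs entering $v$ and to the arcs with head in $Z$. Then $\chi_{\{v\}}=z+j-1$, and the criterion applies.

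Now let $k\ge3$. Build the blocks as described above, taking $\{x\}$ if $\gamma\ge\delta$ and the set $B$ of Lemma~\ref{lem:path} if $\gamma<\delta$. In the second case $x$ has an in-neighbour in $K$, so $|K|\ge2$ and $G$ has a cycle. Also $\delta\ge2$. Thus this case arises only for $k\ge4$, and Section~\ref{sec:block} applies with $r=k-2$.

Order the blocks by reachability between different SCCs and by time of creation within one SCC. Rank them, taking the size of a block as its type. A union of pairwise comparable blocks is a chain with levels in $\{2,\dots,h\}$, and so has at most $N-1$ vertices. Hence a block of size $s$ has rank at most $\lfloor(N-1)/s\rfloor$.

There are exactly $\binom{q+\delta}{\delta}-1=N-1$ multisets $\mu\in\N^q$ with $1\le|\mu|\le\delta$. Enumerate them. A one-vertex block receives at least $\delta$ arcs from its set $W$. If it has rank $i$, distribute the $i$th multiset over these arcs, and give $0$ to the remaining arcs entering it. Its polynomial is $z+\val{\mu}\ne z$.

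For a block of size $s\ge2$, the vertex $u_1$ has at most $s-1$ in-neighbours in $K$. By the choice of $x$, it has at most $\gamma$ in $W$. Thus $\delta\le d^-(u_1)\le s-1+\gamma$, which gives $\gamma\ge\gamma_s$. For each $s$, enumerate the classes of Lemma~\ref{lem:labels}. If the block has rank $i$, weight it so that its polynomial is irreducible and its signature lies in the $i$th class.

Give $0$ to all arcs with head in $Z$. The resulting weighting is adapted. Two distinct comparable blocks have either different sizes, or the same size and different ranks. In both cases their polynomials differ, as required.
\end{proof}

Let $k_\delta(h)$ be the least $k\ge1$ with $\binom{k+\delta-1}{\delta}\ge h$. Then $k_1(h)=h$ and $k_\delta(h)\le\lceil(\delta!\,h)^{1/\delta}\rceil$. For fixed $\delta$ we have $k_\delta(h)\sim(\delta!\,h)^{1/\delta}$ as $h\to\infty$. Theorem~\ref{thm:main} has the following immediate consequence.

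\begin{corollary}\label{cor:height}
Every digraph satisfies $\kdiag(G)\le h(G)$. If its non-source vertices have indegree at least $\delta$, then $\kdiag(G)\le\max\{4,k_\delta(h(G))\}$.
\end{corollary}

To treat the indegrees separately, put
\[
\kappa^*(G)=\max_{d\ge1}k_d\bigl(h_d(G)\bigr).
\]

\begin{theorem}[Bound by individual indegrees]\label{thm:profile}
Every digraph satisfies
\begin{equation}
\boxed{\kdiag(G)\le\kappa^*(G)+4,}
\end{equation}
and every DAG satisfies $\kdiag(G)\le\kappa^*(G)$.
\end{theorem}

\begin{proof}
Let $k=\kappa^*(G)$, and let $Z$ be the set of vertices of level zero. Rank the non-source vertices under $\prec$, taking the indegree as the type. A vertex of indegree $d$ has rank at most $h_d(G)\le\binom{k+d-1}{d}$. We can therefore assign to each non-source vertex $v$ a multiset $\mu^v$ of size $d^-(v)$ on $k$ symbols, so that distinct comparable vertices receive different multisets.

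For a DAG, take these symbols to be $t_1,\dots,t_k$ and use one-vertex blocks in topological order. Distribute $\mu^v$ over the arcs entering $v$. The symbol $0$ is not used, so Proposition~\ref{prop:criterion} gives $\kdiag(G)\le k$.

In general, let $r=k+2$ and $q=k+3$, and take the $k$ symbols to be $t_3,\dots,t_{k+2}$. Build the blocks as at the start of this section. If $K=\{x\}$, take it as a block and distribute $\mu^x$ over the arcs entering $x$. Otherwise apply Proposition~\ref{prop:block} with the admissible multiset $\mu^{u_1}$ and with $c=\alpha=1$. Give $0$ to the arcs with head in $Z$. Since $\tau_0$ involves only $t_1$ and $t_2$, the polynomial of each block determines the multiset used for it. Distinct comparable blocks therefore have different irreducible polynomials, none equal to $z$. Proposition~\ref{prop:criterion} gives $\kdiag(G)\le q+1=k+4$.
\end{proof}

\section{Benchmark examples}

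Our lower bounds on $\kdiag$ use the following form of the directed-path obstruction in \cite{AA}.

\begin{lemma}[Unique-path obstruction]\label{lem:unique}
Suppose that a positively weighted DAG has exactly one directed path from $u$ to a different vertex $v$. If $d_u=d_v$, then $L$ is not diagonalizable.
\end{lemma}

\begin{proof}
Write $L=D-Q$ with $D$ diagonal and $Q$ the weighted adjacency matrix. The expansion $(zI+L)^{-1}=\sum_{j\ge0}\bigl((zI+D)^{-1}Q\bigr)^j(zI+D)^{-1}$ is finite, and its $(v,u)$ entry is a sum over the directed paths from $u$ to $v$. If $P$ is the only such path, that entry equals
\[
\frac{\prod_{e\in E(P)}w_e}{\prod_{y\in V(P)}(z+d_y)}.
\]
It has a pole of order at least two at $z=-d_u$. The resolvent of a diagonalizable matrix has only simple poles.
\end{proof}

\subsection{Directed path with additional sources}

Start with $v_0\to v_1\to\dots\to v_h$, where $h\ge1$, and add $\delta-1$ sources, each sending an arc to all of $v_1,\dots,v_h$. This DAG has height $h$, and all its non-source vertices have indegree $\delta$. By Lemma~\ref{lem:unique}, a diagonalizing weighting gives $v_1,\dots,v_h$ different weighted indegrees. From $k$ values one can form at most $\binom{k+\delta-1}{\delta}$ sums of $\delta$ terms. Hence at least $k_\delta(h)$ values are needed. Together with Theorem~\ref{thm:main}, this proves the following.

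\begin{corollary}[The worst case]\label{cor:worst}
Let $h,\delta\ge1$. Over all digraphs of height $h$ whose non-source vertices have indegree at least $\delta$,
\begin{equation}
\boxed{\max_G\kdiag(G)=k_\delta(h),}
\end{equation}
except possibly when $\delta\ge2$ and $k_\delta(h)=3$. In that case the maximum is $3$ or $4$.
\end{corollary}

\subsection{Bidirected complete bipartite graph}

For fixed $\delta$, Theorem~\ref{thm:main} gives every strongly connected digraph on $n$ vertices with minimum indegree $\delta$ a simple spectrum, using $O_\delta(n^{1/\delta})$ values. For simple spectrum this order is optimal. Take parts of sizes $\delta$ and $n-\delta\ge\delta$, joined by all arcs in both directions. If $m$ vertices of the second part have weighted indegree $\lambda$, their rows in $L-\lambda I$ are supported on $\delta$ columns. The nullity of $L-\lambda I$ is then at least $m-\delta$. A simple spectrum with $k$ values thus requires
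\[
(\delta+1)\binom{k+\delta-1}{\delta}\ge n-\delta .
\]

\section{Exact formula for DAGs with unique paths}

\begin{theorem}[Exact unique-path formula]\label{thm:exact}
Let $G$ be a DAG in which any two non-source vertices are joined by at most one directed path. Then
\begin{equation}
\boxed{\kdiag(G)=\kappa^*(G)=\min\Bigl\{k\ge1:\binom{k+d-1}{d}\ge h_d(G)\text{ for all }d\ge1\Bigr\}.}
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:profile} gives the upper bound. Conversely, take a diagonalizing weighting with $k$ values and a chain of $h_d(G)$ vertices of indegree $d$. By Lemma~\ref{lem:unique}, their weighted indegrees are pairwise distinct. Their multisets of incoming weights are therefore distinct, and $h_d(G)\le\binom{k+d-1}{d}$.
\end{proof}

The hypothesis holds for every orientation of a tree. More generally it holds for every multitree, that is, every DAG with at most one directed path between any two vertices. For an outward tree only $d=1$ occurs, and we recover the formula $\kdiag(T)=h(T)$ of \cite{AA}.

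Any nonzero, finitely supported sequence $(h_d)$ of nonnegative integers is realized by an oriented tree: take a directed path and attach the required number of private sources to each vertex. Thus the first bound in Theorem~\ref{thm:profile} exceeds the worst case by at most four for every such sequence.

\section{Consequences for master-stability analysis}

Consider identical systems coupled by $\dot x_i=f(x_i)-\sigma\sum_jL_{ij}H(x_j)$, with synchronous solution $\bar x$. For the weightings constructed above, the linearization is equivalent to the independent equations
\[
\dot\eta_i=\bigl[Df(\bar x)-\sigma\lambda_iDH(\bar x)\bigr]\eta_i ,
\]
one for each eigenvalue $\lambda_i$ of $L$. By Corollary~\ref{cor:height}, this form is available with $O_\delta(n^{1/\delta})$ different gains in any $n$-node network whose driven nodes have at least $\delta$ inputs each. Feedback loops are allowed. Whether the network synchronizes is a separate matter, decided by the position of the numbers $\sigma\lambda_i$ relative to the MSF stability region. Our results also give no bound on the conditioning of the eigenbasis.

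\section{What is settled and what is left open}

We have proved the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\kdiag(G)\le h(G)$ for every digraph;
\item for height $h$ and non-source indegrees at least $\delta$, the worst case is $k_\delta(h)$, except that it is only known to be $3$ or $4$ when $\delta\ge2$ and $k_\delta(h)=3$;
\item $\kdiag(G)\le\kappa^*(G)+4$ for every digraph, and $\kdiag(G)\le\kappa^*(G)$ for every DAG;
\item $\kdiag(G)=\kappa^*(G)$ for DAGs with unique paths between non-source vertices.
\end{enumerate}

The exception in (ii) is the range $\delta+1<h\le\binom{\delta+2}{2}$. It arises because Proposition~\ref{prop:block} uses the four symbols $0,1,b,g$. We do not know whether three values always suffice there. It is also open whether the walk height can be replaced by the length of a longest directed path, which may be much smaller when cycles are present. The complexity of computing $\kdiag$, raised in \cite{AA}, is not settled here.

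\section{Conclusion}

Height and minimum non-source indegree determine the worst-case number of weight values needed for a diagonalizable Laplacian, apart from one range in which a gap of one remains. Outside that range the extremal digraphs can be taken to be acyclic, so directed cycles do not raise the worst case. The proof keeps selected cycles inside blocks with irreducible characteristic polynomials, and these polynomials play the part that weighted indegrees play in a DAG.

\end{document}
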